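\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\d{\mathrm d}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\MSE{\mathrm{MSE}}

\begin{document}
\title{Moment-Based Tail Index Estimators:\\ Maxima versus Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SRCEN estimator of McElroy and Politis and its modification by Markovich and Vai\v{c}iulis recover the extreme value index $\gamma>0$ from the growth of a norm, Euclidean or maximum, between blocks of widths $m$ and $m^2$. We ask what another block statistic could gain. The data are i.i.d., bounded away from zero, and from Hall's class with second-order parameters $\beta$ and $\rho$. Suppose that $\beta>0$ and that the tail lies below its Pareto asymptote. We prove that no symmetric norm then gives an asymptotically smaller mean squared error than the optimally tuned maximum, even if the norm and $m\to\infty$ depend on the distribution and the sample size. Monotone homogeneous symmetric statistics that are not norms cannot improve the rate either, but for $-1<\rho<0$ an explicit one improves the constant. For sums of $p$-th powers, with $\max\{-1,1-p\gamma\}<\rho<0$ and $\beta$ of either sign, we compute the loss against the maximum exactly.
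\end{abstract}

\section{Introduction and main results}

Let $X_1,\dots,X_N$ be i.i.d. random variables (r.v.s) with distribution function (d.f.) $F$, where
\begin{equation}\label{delta}
F(\delta)=0\quad\text{for some }\delta>0 .
\end{equation}
Write $V$ for the left-continuous inverse of $-1/\ln F$ and $L_m=\max\{X_1,\dots,X_m\}$. We work in Hall's class \cite{Hall}, in the form used in \cite{MV}: for some $C,\gamma>0$, $\beta\ne0$ and $r=-\rho>0$,
\begin{equation}\label{hall}
V(t)=Ct^{\gamma}\Big(1-\frac{\gamma\beta}{r}\,t^{-r}(1+o(1))\Big),\quad t\to\infty .
\end{equation}
Equivalently, $-\ln F(x)=(x/C)^{-1/\gamma}\{1-(\beta/r)(x/C)^{-r/\gamma}(1+o(1))\}$ as $x\to\infty$.

Meerschaert and Scheffler \cite{MS} estimated $\gamma$ from the growth of the sample variance. The SRCEN estimator of McElroy and Politis \cite{MP} compares sums of squares over blocks of widths $m^2$ and $m$, and requires $\gamma>1/2$. Markovich and Vai\v{c}iulis \cite{MV} covered all $\gamma>0$ by using maxima in place of sums. Growth rates of maxima are also used in \cite{SMT}, and those of general diverging statistics in \cite{MP2}.

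The estimators of \cite{MP} and \cite{MV} belong to one family. We call $T:\bigcup_{n\ge2}(0,\infty)^n\to(0,\infty)$ a \emph{block statistic} if it is symmetric, non-decreasing in each argument, and satisfies
$$
T(cx)=cT(x)\ \ (c>0),\qquad T(x_1,\dots,x_n)\le T(x_1,\dots,x_n,x_{n+1}).
$$
With $T_{u,v}=T(X_{u+1},\dots,X_{u+v})$, put
$$
\hat\gamma_N^T(m)=\frac1{[N/m^2]\ln m}\sum_{i=0}^{[N/m^2]-1}\Big\{\ln T_{im^2,m^2}-\frac1m\sum_{j=0}^{m-1}\ln T_{im^2+jm,m}\Big\},
$$
and let $\MSE_N(T,m)=\E(\hat\gamma_N^T(m)-\gamma)^2$. A sequence $m=m(N)$ is \emph{admissible} if $m\to\infty$ and $m^2\le N$.

A \emph{symmetric norm} is a norm on finitely supported sequences that is invariant under permutations and changes of sign. We normalize it by $T(1,0,0,\dots)=1$, which does not affect the estimator. Every symmetric norm is a block statistic. The $\ell^2$-norm gives the SRCEN estimator, and the $\ell^\infty$-norm gives the estimator of \cite{MV}. Further examples are the sum of the $k$ largest observations and the Lorentz and Orlicz norms.

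Let $\zeta=\pi^2/6$. The asymptotic mean squared error (AMSE) for the maximum, found in \cite{MV}, is
$$
\frac{\gamma^2}{\ln^2m}\Big\{\beta^2\Gamma^2(r)m^{-2r}+\frac{\zeta m^2}{N}\Big\},
$$
and the optimal width is $\bar m\sim(r\beta^2\Gamma^2(r)N/\zeta)^{1/(2+2r)}$. By Lemmas \ref{lmax} and \ref{lmse} below,
\begin{equation}\label{RN}
\MSE_N(\max,\bar m)\sim R_N:=\frac{4\gamma^2(1+r)^3}{\ln^2N}\Big\{\beta^2\Gamma^2(r)\Big(\frac{\zeta}{rN}\Big)^{r}\Big\}^{1/(1+r)} .
\end{equation}
(We have recomputed the constant, which differs from the one printed in \cite{MV}.)

Our lower bounds hold at a single d.f., and the statistic may be chosen with full knowledge of it. To rule out an accidental cancellation of bias terms we assume
\begin{equation}\label{below}
\beta>0,\qquad \P(X_1\ge x)<(x/C)^{-1/\gamma}\quad\text{for all }x>0 .
\end{equation}
For example, the Burr laws with $-1\le\rho<0$ and the absolute Student laws with more than two degrees of freedom satisfy (\ref{delta}), (\ref{hall}) and (\ref{below}) once $X_1$ is replaced by $X_1\vee(C/2)$. Section 2 gives an example for every $\rho<0$.

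The first result says that the rate in (\ref{RN}) cannot be improved within the family.

\begin{theorem}\label{t1}
Suppose $F$ satisfies (\ref{delta}), (\ref{hall}) and (\ref{below}). There is $c(F)>0$ such that, for all block statistics $T_N$ and every admissible $m$,
$$
\liminf_{N\to\infty}\MSE_N(T_N,m)/R_N\ge c(F).
$$
\end{theorem}

The main result says that among norms the constant cannot be improved either.

\begin{theorem}\label{t2}
Suppose $F$ satisfies (\ref{delta}), (\ref{hall}) and (\ref{below}), and let $m$ be admissible.

(i) For all symmetric norms $T_N$,
\begin{equation}\label{main}
\liminf_{N\to\infty}\MSE_N(T_N,m)/R_N\ge1 .
\end{equation}

(ii) If $T_N=T$ is a fixed symmetric norm other than the maximum, then (\ref{main}) is strict. If, in addition, $\rho<-1$, then its left side is infinite.
\end{theorem}

For a fixed $T$, let $\mathcal R(T)$ be the infimum of $\liminf_N\MSE_N(T,m)/R_N$ over admissible $m$. The last theorem evaluates $\mathcal R$ for power sums. It also shows that Theorem \ref{t2} fails without the triangle inequality.

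\begin{theorem}\label{t3}
Suppose $F$ satisfies (\ref{delta}) and (\ref{hall}) with $0<r<1$ and $\beta$ of either sign.

(i) Let $T(x)=(\sum_jx_j^p)^{1/p}$, where $1+r<p\gamma<\infty$. Then, with $a=1/(p\gamma)$,
\begin{equation}\label{lp}
\mathcal R(T)=\big\{\kappa^2(1-a^2)^r\big\}^{1/(1+r)}>1,\qquad \kappa=\frac{\Gamma(1-a(1+r))}{\Gamma^{1+r}(1-a)} .
\end{equation}

(ii) Let $T(x)=\min\{x_{(1)},e^{\gamma h}x_{(2)}\}$, where $x_{(1)}\ge x_{(2)}$ are the two largest arguments. If $h\ge\zeta(1+r)/r$, then $\mathcal R(T)<1$.
\end{theorem}

Section 2 applies these results to the comparison of sums and maxima and relates them to known bounds. The proofs are in Section 3.

\section{Comparison}

In \cite{MV} the two estimators were compared at a common block width with negligible bias. Sums then win, because their variance is smaller by the factor $1-1/(4\gamma^2)$. A comparison of minimal AMSEs, in the manner of de Haan and Peng \cite{HP}, was out of reach there, since only an upper bound for the bias of the SRCEN estimator was obtained.

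When each estimator uses its own best width, the order is reversed. Under the assumptions of Theorem \ref{t2} this is so for all $\gamma>1/2$ and $\rho<0$. By Theorem \ref{t3} it is also so without (\ref{below}) if $\max\{-1,1-2\gamma\}<\rho<0$. There the bias of sums is larger by the factor $\kappa$, and this always outweighs the gain in variance. For $\gamma=1$ and $\rho=-1/2$, formula (\ref{lp}) gives $\mathcal R\approx1.61$.

A statement about a single d.f. and all $\rho$ needs some restriction like (\ref{below}). Let $1/X_1$ be the absolute value of a standard normal r.v. This law is not bounded away from zero, but it satisfies (\ref{hall}) with $\gamma=r=1$ and $\beta=-1/2$. Since $X_1^2+\dots+X_m^2$ is distributed as $m^2X_1^2$, the SRCEN estimator is exactly unbiased. No sign restriction is needed when the worst case over the second-order term is considered.

\begin{corollary}\label{cor}
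Fix $C,\gamma,\beta,r>0$. Let $\mathcal F$ consist of the d.f.s with
$$
|\ln V(t)-\ln C-\gamma\ln(t\vee1)|\le(\gamma\beta/r)(t\vee1)^{-r},\quad t>0 .
$$
Then $\liminf_N\sup_{F\in\mathcal F}\MSE_N(T_N,m)/R_N\ge1$ for all symmetric norms $T_N$ and every admissible $m$, while $\sup_{F\in\mathcal F}\MSE_N(\max,\bar m)\sim R_N$.
\end{corollary}

A least favourable d.f. is given by
\begin{equation}\label{V0}
V_0(t)=C(t\vee1)^\gamma\exp\{-(\gamma\beta/r)(t\vee1)^{-r}\}.
\end{equation}

Our bounds concern the family $\hat\gamma_N^T(m)$, not all estimators. For the latter, see Hall and Welsh \cite{HW}, Drees \cite{Drees} and, for unknown $\rho$, Carpentier and Kim \cite{CK}. With known $\rho$ the general lower bound has order $N^{-2r/(1+2r)}=o(R_N)$, so it does not imply Theorem \ref{t1}. Hill's estimator has a smaller order of AMSE than $R_N$ for $-2<\rho<0$, see \cite{MV}. By Theorem \ref{t1}, no choice of block statistic removes this disadvantage.

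The closest earlier optimization that we know of is that of Cs\"org\H{o}, Deheuvels and Mason \cite{CDM} over kernel estimators. These are linear in the log-spacings, so their bias and variance are explicit functionals of the kernel. The logarithm of a norm is not linear, and the weights it gives to the order statistics are random. Lemma \ref{lconv} bounds the variance in terms of the bias in this situation.

\section{Proofs}

The estimators are scale-free, so we take $C=1$. The letters $c$ and $K$ denote positive constants that depend only on $F$ and may change. Put $\eta(t)=\ln t-\gamma^{-1}\ln V(t)$. By (\ref{delta}) and (\ref{hall}),
\begin{equation}\label{eta}
\eta(t)\sim(\beta/r)t^{-r}\ \ (t\to\infty),\qquad |\eta(t)|\le Kt^{-r}\ \ (t>0).
\end{equation}
We begin with five lemmas. The first is essentially contained in \cite{MV}.

\begin{lemma}\label{lmax}
If (\ref{eta}) holds and $\chi$ is Euler's constant, then, as $m\to\infty$,
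$$
\E\ln L_m=\gamma\{\ln m+\chi-\beta\Gamma(r)m^{-r}(1+o(1))\},\qquad \Var\ln L_m\to\gamma^2\zeta .
$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{lmax}.} Let $1/Y$ be standard exponential. Then $\ln L_m$ is distributed as $\ln V(mY)=\gamma\{\ln m+\ln Y-\eta(mY)\}$. The r.v. $\ln Y$ has mean $\chi$ and variance $\zeta$. By dominated convergence, $m^r\eta(mY)\to(\beta/r)Y^{-r}$ in $L^2$, and $\E Y^{-r}=\Gamma(1+r)$. \hfill$\Box$

\bigskip
For a block statistic $T$ define
$$
b=\frac{\E\ln T_{0,m^2}-\E\ln T_{0,m}}{\gamma}-\ln m,\qquad s^2=\frac{\Var\ln T_{0,m^2}}{\gamma^2},\qquad B_N=\frac{b\,m^r}{\beta\Gamma(r)} .
$$
Since $\delta\le T_{0,m}/T(1,\dots,1)\le L_m$, the standard deviation of $\ln T_{0,m}$ is $O(\ln m)$. Hence, uniformly in $T$,
\begin{equation}\label{mse}
\MSE_N(T,m)=\frac{\gamma^2}{\ln^2m}\Big\{b^2+\frac{(s+O(m^{-1/2}\ln m))^2}{[N/m^2]}\Big\}.
\end{equation}

\begin{lemma}\label{lmse}
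Assume (\ref{delta}) and (\ref{hall}), and let $m$ be admissible. If $B_N\to B\in(0,\infty)$ and $s\to\sigma\in(0,\infty]$ along a subsequence, then along it
$$
\liminf\MSE_N(T_N,m)/R_N\ge\big(B^{2/r}\sigma^2/\zeta\big)^{r/(1+r)} .
$$
If $T$ is fixed and these limits hold as $m\to\infty$ with $\sigma<\infty$, the right side equals $\mathcal R(T)$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lmse}.} We may assume that the ratio is bounded. Since $m\le N$, the curly bracket in (\ref{mse}) is then $O(N^{-r/(1+r)})$. This forces $m\asymp N^{1/(2+2r)}$, so $\ln m\sim\ln N/(2+2r)$. Now apply, with $x=m^2$, the identity
\begin{equation}\label{min}
\min_{x>0}(A_1x^{-r}+A_2x)=(1+r)\{A_1(A_2/r)^r\}^{1/(1+r)},\quad A_1,A_2>0 .
\end{equation}
For the last claim take $m^2$ asymptotic to the minimizer $(rA_1/A_2)^{1/(1+r)}$. \hfill$\Box$

\bigskip
The next lemma is the key to Theorem \ref{t2}. Put $q_i=i/(i+r)$ and $Q_k=q_1\cdots q_k$, so that $k^rQ_k\to\Gamma(1+r)$.

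\begin{lemma}\label{lconv}
Let $\xi=(\xi_1,\dots,\xi_k)$ have independent standard exponential coordinates. Let $g:\mathbb R^k\to\mathbb R$ be symmetric, convex and non-decreasing, with $\sum_j\partial_jg\le1$ a.e. Define
$$
B(g)=Q_k^{-1}\,\E\Big\{\sum_{j=1}^k\partial_jg(\xi)e^{-r\xi_j}+1-\sum_{j=1}^k\partial_jg(\xi)\Big\}.
$$
Then
\begin{align}
\Var g(\xi)&\ge\frac1\zeta\Big(\sum_{i=1}^k\frac1{i^2}-\frac{B(g)-1}{r}\Big)_+^2,\label{near}\\
\Var g(\xi)&\ge\frac2k\{(1+r)Q_kB(g)\}^{-1/r}-\frac{15}k .\label{far}
\end{align}
\end{lemma}

\noindent{\it Proof of Lemma \ref{lconv}.} We first prove (\ref{near}). By R\'enyi's representation \cite{Renyi}, the $j$-th largest coordinate of $\xi$ is $\tau_j+\dots+\tau_k$, where the $i\tau_i$ are independent standard exponential r.v.s. Put
\begin{equation}\label{f}
f(\tau)=g(\tau_1+\dots+\tau_k,\ \tau_2+\dots+\tau_k,\ \dots,\ \tau_k).
\end{equation}
This function is convex, and $W_i=\partial_if(\tau)\in[0,1]$. Let $e_i=e^{-r\tau_i}$, $u_j=e_j\cdots e_k$ and $u_{k+1}=1$. Then $\E e_i=q_i$ and $\E u_1=Q_k$. Summation by parts gives
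\begin{equation}\label{abel}
Q_kB(g)=\E\Big\{u_1+\sum_{i=1}^k(1-W_i)(u_{i+1}-u_i)\Big\}.
\end{equation}

Let $D=f(\tau)-\sum_i\tau_i$, and let $\E_i$ denote integration over $\tau_i$ alone. Since $\partial_iD=W_i-1$, integration by parts yields
\begin{equation}\label{ibp}
\E_i\{(1-W_i)(1-e_i)\}=(i+r)\,\E_i\{D(e_i-q_i)\}.
\end{equation}
We have $u_{i+1}-u_i=u_{i+1}(1-e_i)$, and $u_{i+1}$ does not depend on $\tau_i$. Therefore
$$
Q_k(B(g)-1)=\E\Big\{D\sum_{i=1}^k\big((i+r)u_i-iu_{i+1}\big)\Big\}=\E\Big\{D\Big((1+r)\sum_{i=1}^ku_i-k\Big)\Big\}.
$$

The weights $u_{i+1}$ can be arbitrarily small. To obtain weights that are bounded below, we decompose the last factor in the opposite order. Put $A_1=1$, $A_{i+1}=1+e_iA_i$, and
$$
M_0=0,\qquad M_i=\{(1+r)e_iA_i-i\}/Q_i .
$$
Since $e_kA_k=\sum_{i\le k}u_i$, we have $B(g)-1=\E(DM_k)$. The recursion gives $M_{i-1}=\{(1+r)q_iA_i-i\}/Q_i$, so
$$
M_i-M_{i-1}=(1+r)A_i(e_i-q_i)/Q_i .
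$$
As $A_i$ does not depend on $\tau_i$, a second use of (\ref{ibp}) shows that
\begin{equation}\label{forward}
B(g)-1=\sum_{i=1}^k\frac{1+r}{(i+r)Q_i}\,\E\{A_i(1-W_i)(1-e_i)\}.
\end{equation}

Here $A_i\ge1$ and $1/Q_i\ge1+r$. By convexity, $1-W_i$ is non-increasing in $\tau_i$. So is $(1-e_i)/\tau_i$. Chebyshev's inequality for similarly ordered functions, under the size-biased law of $\tau_i$, gives
$$
\E_i\{(1-W_i)(1-e_i)\}\ge\frac r{i+r}\,\E_i\{(1-W_i)\,i\tau_i\}.
$$
With $z_i=\E\{(1-W_i)i\tau_i\}\ge0$, it follows from (\ref{forward}) that
$$
\frac{B(g)-1}{r}\ge\sum_{i=1}^k\Big(\frac{1+r}{i+r}\Big)^2z_i\ge\sum_{i=1}^k\frac{z_i}{i^2}.
$$
Finally, integration by parts gives $\Cov(f(\tau),\tau_i)=\E(W_i\tau_i)/i=(1-z_i)/i^2$. Sum over $i$ and use $\Var\sum_i\tau_i\le\zeta$. The Cauchy--Schwarz inequality then gives (\ref{near}).

We turn to (\ref{far}). The function $\varphi(x)=\E g(x,\xi_2,\dots,\xi_k)$ is convex and non-decreasing. Projection onto sums of functions of single coordinates gives $\Var g(\xi)\ge k\Var\varphi(\xi_1)$. For $x\ge0$ we can write
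$$
k\varphi(x)=k\varphi(0)+\int_{[0,\infty)}\psi_y(x)\,\mu(\d y),\qquad\psi_y(x)=e^y(x-y)_+ ,
$$
where $\mu$ is a non-negative measure with $\int e^y\mu(\d y)\le k$. Its mass is $|\mu|=k\E\varphi'(\xi_1)\le1$, and
$$
Q_kB(g)=\frac1{1+r}\int e^{-ry}\mu(\d y)+1-|\mu| .
$$
Complete $\mu$ to a probability measure $\bar\mu$ by an atom at zero, and let $z$ be the mean of $\bar\mu$. By Jensen's inequality, $(1+r)Q_kB(g)\ge e^{-rz}$. It thus suffices to prove $k\Var g(\xi)\ge2e^z-15$, which is trivial for $z<2$.

Let $z\ge2$. We have $\E\psi_y(\xi_1)=1$ and
$$
\E\psi_y(\xi_1)\psi_z(\xi_1)=e^{y\wedge z}(2+|y-z|)\ge e^z(2+y-z),
$$
because $(2+t)e^{-t}\ge2-t$ for $t\ge0$. The right side is non-positive at $y=0$. Hence
$$
\Cov(k\varphi(\xi_1),\psi_z(\xi_1))\ge\int e^z(2+y-z)\bar\mu(\d y)-1=2e^z-1=\Var\psi_z(\xi_1).
$$
So $k^2\Var\varphi(\xi_1)\ge2e^z-1$, and (\ref{far}) follows. \hfill$\Box$

\bigskip
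Next we couple the blocks of widths $m$ and $m^2$. Let $Z_1,Z_2,\dots$ be independent standard exponential r.v.s and $\Theta=Z_2/(Z_1+Z_2)$. For $j\le m$ put
$$
S_j=\sum_{i=1}^j\frac{mZ_i}{m-i+1},\qquad Y_j=\frac m{S_j},\qquad v_j=-\ln S_j-\eta(Y_j)=\gamma^{-1}\ln V(Y_j)-\ln m .
$$
Define $S_j'$, $Y_j'$, $v_j'$ for $j\le m^2$ in the same way, with $m^2$ in place of $m$. By R\'enyi's representation, the $V(Y_j)$ are distributed as the decreasing order statistics of $X_1,\dots,X_m$, and the $U_j=1-e^{-1/Y_j}$ as increasing uniform order statistics. With $U_{m+1}=1$ and $\tau_i=\ln(U_{i+1}/U_i)$, the r.v.s $i\tau_i$, $i\le m$, are independent and standard exponential.

Let $G(x)=\gamma^{-1}\ln T(e^{\gamma x_1},\dots,e^{\gamma x_n})$. This function is non-decreasing and commutes with adding a constant to all coordinates. It is therefore $1$-Lipschitz in the maximum norm. Put $\Delta=G(v')-G(v)$ and $d_j=v_j'-v_j$ for $j\le m$. Then
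\begin{equation}\label{Delta}
b=\E\Delta,\qquad s^2=\Var G(v'),\qquad\Delta\ge G(v+d)-G(v).
\end{equation}
By (\ref{delta}) and (\ref{eta}), $\max_j|v_j|$ and $\max_j|v_j'|$ are $O(\ln m)$ in every $L^q$, $q<\infty$. The same is then true of $\Delta-b$, uniformly in $T$.

For $\beta>0$, choose $t_0\ge1$ such that $1/2\le(r/\beta)t^r\eta(t)\le2$ for $t\ge t_0$. Put $\eta_*(t)=\inf\{\eta(u):t_0\le u\le t\}$, with $\inf\emptyset=\infty$. This function is non-increasing, and $\eta_*(t)\sim(\beta/r)t^{-r}$ as $t\to\infty$.

\begin{lemma}\label{lgap}
Assume (\ref{delta}), (\ref{hall}) and (\ref{below}). There are $c_0,c_1>0$ and events $\Omega_m$ with $1-\P(\Omega_m)=O(e^{-cm})$ such that, for large $m$, on $\Omega_m$,
\begin{equation}\label{gap}
d_j\ge\frac{\Theta}{2m}I\{j\ge2\}+\min\{c_1,(1-4m^{-r})\eta_*(Y_j)\}\ge c_0U_j^r,\quad j\le m .
\end{equation}
Moreover, for large $m$ and all block statistics, $\E\Delta_-\le Ke^{-cm}$, $b\ge cm^{-r}$ and $\E|\Delta|\le2b$.
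\end{lemma}

\noindent{\it Proof of Lemma \ref{lgap}.} For $i\ge2$, the coefficient of $Z_i$ in $S_j$ is at least $1+1/m$ times its coefficient in $S_j'$. Thus $S_1=S_1'$ and $S_j/S_j'\ge1+\Theta/m$ for $j\ge2$. In particular, $Y_j'\ge mY_j$.

If $Y_j\ge t_0$, then $\eta(Y_j')\le4m^{-r}\eta(Y_j)$. The first inequality in (\ref{gap}) follows in this case from $d_j=\ln(S_j/S_j')+\eta(Y_j)-\eta(Y_j')$.

Now let $Y_j<t_0$, so that $U_j>1-e^{-1/t_0}$. The function $x^{1/\gamma}\P(X_1\ge x)$ is upper semicontinuous. By (\ref{below}), it is at most $e^{-4c_1}$ on $[\delta,V(t_0)]$ for some $c_1>0$. Since $\P(X_1\ge V(t))\ge1-e^{-1/t}$, we get
$$
v_j\le-\ln(mU_j)-4c_1 .
$$
For a small fixed $\epsilon>0$, let $\Omega_m$ be the event that $|U_j-j/m|\le\epsilon$ and $|S_j'-j|\le\epsilon m$ for all $j\le m$. Its complement has exponentially small probability by Chernoff bounds. On $\Omega_m$ we have $S_j'\le m(U_j+2\epsilon)\le e^{c_1}mU_j$ and $Y_j'\ge m/2$. So $\eta(Y_j')\le c_1$ for large $m$, and $d_j\ge2c_1$. This proves the first inequality in (\ref{gap}). The second follows from $U_j\le\min\{1,1/Y_j\}$.

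By (\ref{Delta}), $\Delta\ge\min_jd_j$. Hence $\Delta\ge c_0U_1^r$ on $\Omega_m$, and $\E\Delta_-\le Ke^{-cm}$ by the Cauchy--Schwarz inequality. Since $\E U_1^r\sim\Gamma(1+r)m^{-r}$, the remaining claims follow. \hfill$\Box$

\begin{lemma}\label{lvar}
Assume (\ref{delta}), (\ref{hall}) and (\ref{below}). Along any sequence of block statistics with $m\to\infty$ and $b=O(m^{-r/(1+r)})$, eventually $s^2\ge c/(mb^{1/r})$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lvar}.} We use a change of measure, as in the Chapman--Robbins inequality \cite{CR}. Let $k=\lceil Amb^{1/r}\rceil$, where $A$ is a large constant depending only on $F$. Then $k=o(m)$, and $k\ge cA$ by Lemma \ref{lgap}. Put
$$
\epsilon=c_0\Big(\frac k{2m}\Big)^r,\qquad\theta=4\epsilon+\frac{8\beta}r\Big(\frac{8k}m\Big)^r .
$$
If $A$ is large enough, then $\epsilon\ge20b$ and, by Chebyshev's inequality, the event
$$
\mathcal E=\Omega_m\cap\Big\{U_{k+1}\ge\frac k{2m},\ \ U_{2k+1}\le\frac{4k}m,\ \ \ln\frac{U_{2k+1}}{U_{k+1}}\ge\frac12\Big\}
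$$
has probability at least $1/2$ for large $m$.

Replace $\tau_i$ by $\tau_i/(1+\theta)$ for $k<i\le2k$, and mark the resulting $U_j$, $Y_j$, $v_j$ with a tilde. We always have $\tilde v_j\le v_j$. On $\mathcal E$, for $j\le k$, we have $e^{\theta/4}U_j\le\tilde U_j\le4k/m$. Since $-\ln(1-u)/u$ is increasing, this gives $t_0\le\tilde Y_j\le e^{-\theta/4}Y_j$, and so
$$
\tilde v_j-v_j\le-\theta/4+\eta(Y_j)\le-\epsilon .
$$
Also, on $\mathcal E$, (\ref{gap}) gives $d_j\ge0$ for all $j$ and $d_j\ge\epsilon$ for $j>k$. Thus $\tilde v_j+\epsilon\le v_j+d_j$ for all $j\le m$, and $G(\tilde v)+\epsilon\le G(v)+\Delta$ on $\mathcal E$. Consequently,
\begin{equation}\label{shift}
\E\{(1-\Lambda)G(v)\}=\E G(v)-\E G(\tilde v)\ge\epsilon/2-\E|\Delta|,
\end{equation}
where $\Lambda=(1+\theta)^k\exp\{-\theta\sum_{k<i\le2k}i\tau_i\}$ is the likelihood ratio of the modified spacings.

From $1+\theta\le e^\theta$ and $\E e^{t(1-Z_1)}\le e^{t^2/2}$, $t\ge0$, we obtain $\E\Lambda^q\le\exp\{q^2\theta^2k/2\}$ for $q>0$. By the assumption on $b$,
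$$
\theta^2k=O(b\cdot mb^{(1+r)/r})=O(m^{-r/(1+r)}).
$$
Taking $q=2$ gives $\Var\Lambda\le4\theta^2k$ for large $m$. Taking $q=(\theta^2k)^{-1/2}$ gives $\E(\Lambda^2I\{\Lambda>2\})\le2^{2-q}e^{1/2}$, which decays faster than any power of $m$. Since $\|\Delta\|_2=O(\ln m)$ and $b\ge cm^{-r}$, it follows that $\E|(1-\Lambda)\Delta|\le\E|\Delta|+b$ for large $m$. Together with (\ref{shift}) and $\E|\Delta|\le2b$, this yields
$$
2\theta\sqrt k\,s\ge\E\{(1-\Lambda)G(v')\}\ge\epsilon/2-5b\ge\epsilon/4 .
$$
The ratio $\epsilon/\theta$ is constant, so $s^2\ge c/k$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem \ref{t1}.} It is enough to consider a subsequence along which $\MSE_N(T_N,m)/R_N$ is bounded. By (\ref{mse}) and $m^2\le N$,
$$
b=O(N^{-r/(2+2r)})=O(m^{-r/(1+r)}),
$$
so Lemma \ref{lvar} applies. It shows in particular that $m^{-1/2}\ln m=o(s)$. Hence, by (\ref{mse}) and (\ref{min}), eventually
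\begin{equation}\label{rough}
\MSE_N(T_N,m)\ge\frac c{\ln^2N}\Big\{B_N^2m^{-2r}+\frac{B_N^{-1/r}m^2}{N}\Big\}\ge cB_N^{1/(1+r)}R_N .
\end{equation}
By Lemma \ref{lgap}, $B_N\ge c$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem \ref{t2}.} Consider a subsequence along which $\MSE_N(T_N,m)/R_N$ has a finite limit. By (\ref{rough}), $B_N$ is bounded. In view of Lemmas \ref{lgap} and \ref{lvar}, we may assume that $B_N\to B\in(0,\infty)$ and $s\to\sigma\in(0,\infty]$. By Lemma \ref{lmse}, part (i) will follow from
\begin{equation}\label{goal}
B^{2/r}\sigma^2\ge\zeta .
\end{equation}
Note that $\E\Delta^2\le(\E|\Delta|\,\E|\Delta|^3)^{1/2}=O(m^{-r/2}\ln^{3/2}m)\to0$.

\smallskip
{\it Step 1: the bias.} Let $x_j=e^{\gamma v_j}$, $j\le m$, and let $y$ be the subgradient of $T=T_N$ at $x\in\mathbb R^m$ of least Euclidean length. Then $0\le y_j\le1$, $\langle y,x\rangle=T(x)$ and $\langle y,\cdot\rangle\le T$. So the weights $w_j=x_jy_j/T(x)$ form a probability vector, and
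\begin{equation}\label{w1}
1\le T(x)/x_1\le1/w_1 .
\end{equation}
By Jensen's inequality, $G(v+z)-G(v)\ge\gamma^{-1}\ln\sum_jw_je^{\gamma z_j}\ge\langle w,z\rangle$ for all $z\in\mathbb R^m$. The same argument applies at every point. Thus $G$ is convex, $w$ is a subgradient at $v$, and $\Delta\ge\langle w,d\rangle$.

Fix $k\ge1$ and put $\Psi=\sum_{j\le m}w_j(mU_{j\wedge(k+1)})^r$. In (\ref{gap}) we may replace $\eta_*(Y_j)$ by the smaller quantity $\eta_*(Y_{j\wedge(k+1)})$ in the first inequality. For $j\le k+1$,
$$
m^r\min\{c_1,(1-4m^{-r})\eta_*(Y_j)\}-(\beta/r)(mU_j)^r\to0\quad\text{a.s.}
$$
The negative part of this difference is at most $K(Z_1+\dots+Z_{k+1})^r$ for large $m$. Lemma \ref{lgap} and dominated convergence give
\begin{equation}\label{bias}
B_N\ge\frac{\E\Psi}{\Gamma(1+r)}+\frac{m^{r-1}\E\{(1-w_1)\Theta\}}{2\beta\Gamma(r)}-o(1).
\end{equation}
The second term is bounded and does not depend on $k$. We may assume that it converges to some $\omega\ge0$. Put $B_0=B-\omega$. Since $\Psi\ge(mU_1)^r$, we have $B_0\ge1$.

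If $r>1$, then (\ref{bias}) forces $w_1\to1$ in probability. By (\ref{w1}), $G(v')$ then converges in probability to $-\ln Z_1$. Fatou's lemma gives $\sigma^2\ge\zeta$, and (\ref{goal}) holds. In Steps 2 and 3 we assume $r\le1$.

\smallskip
{\it Step 2: reduction to Lemma \ref{lconv}.} Let $\mathcal G$ be the $\sigma$-field generated by $U_{k+1},\dots,U_m$. The $\mathcal G$-measurable random function
$$
g(z_1,\dots,z_k)=G(v_{k+1}+z_1,\dots,v_{k+1}+z_k,v_{k+1},\dots,v_m)
$$
satisfies the assumptions of Lemma \ref{lconv}. It is independent of $\tau=(\tau_1,\dots,\tau_k)$. Define $f$ by (\ref{f}) and put $\tau^0=(v_i-v_{i+1})_{i\le k}$. Then $G(v)=f(\tau^0)$. Since
$$
|v_j+\ln(mU_j)|\le S_j/m+K(S_j/m)^r,
$$
we have $\tau^0-\tau\to0$ in $L^2$. Therefore $G(v')-f(\tau)\to0$ in $L^2$, and
\begin{equation}\label{condvar}
\sigma^2\ge\limsup_N\E\Var(f(\tau)\mid\mathcal G).
\end{equation}

The numbers $W_i^0=w_1+\dots+w_i$, $i\le k$, form a subgradient of $f$ at $\tau^0$. Let $\mathbf e_i$ be the $i$-th unit vector and $t>0$. If $\sum_i|\tau_i^0-\tau_i|\le t^2$, a comparison of difference quotients with step $t$ gives
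$$
\partial_if(\tau-t\mathbf e_i)-2t\le W_i^0\le\partial_if(\tau+t\mathbf e_i)+2t .
$$
The function $\partial_if$ takes values in $[0,1]$ and is non-decreasing in its $i$-th argument, and the density of $\tau_i$ is at most $i$. Hence $\E|W_i^0-\partial_if(\tau)|\le2(i+1)t+o(1)$. As $t$ is arbitrary, this expectation tends to zero.

With $u_j=(U_j/U_{k+1})^r$ we have
$$
\Psi=(mU_{k+1})^r\Big\{u_1+\sum_{i=1}^k(1-W_i^0)(u_{i+1}-u_i)\Big\}.
$$
Put $H=Q_k(mU_{k+1})^r/\Gamma(1+r)$. By (\ref{abel}) and (\ref{bias}), $\limsup_N\E\{HB(g)\}\le B_0$. Since $0\le B(g)\le1/Q_k$, for $0<\epsilon<1$ we have
$$
\E B(g)\le\frac{\E\{HB(g)\}}{1-\epsilon}+\frac{\P(H\le1-\epsilon)}{Q_k}.
$$
The r.v. $mU_{k+1}$ converges to $Z_1+\dots+Z_{k+1}$. So the limit of the last probability is exponentially small in $k$, whereas $1/Q_k=O(k^r)$. Thus $\limsup_k\limsup_N\E B(g)\le B_0$.

The right sides of (\ref{near}) and (\ref{far}) are convex non-increasing functions of $B(g)$. Insert them in (\ref{condvar}), apply Jensen's inequality, and let $N\to\infty$ and then $k\to\infty$. We obtain
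\begin{equation}\label{two}
\sigma^2\ge\frac1\zeta\Big(\zeta-\frac{B_0-1}r\Big)_+^2,\qquad\sigma^2\ge2\{\Gamma(2+r)B_0\}^{-1/r}.
\end{equation}

\smallskip
{\it Step 3: combining the two bounds.} Put $\lambda=B_0^{1/r}\ge1$. Since $r\le1$, we have $(B_0-1)/r\le\lambda-1$. If $1\le\lambda<\zeta$, the first bound in (\ref{two}) gives
$$
\sqrt\zeta\,\lambda\sigma\ge\lambda(\zeta+1-\lambda)=\zeta+(\lambda-1)(\zeta-\lambda)\ge\zeta .
$$
Log-convexity of the gamma function gives $\Gamma(2+r)\le\Gamma^{1-r}(2)\Gamma^r(3)=2^r$, strictly for $r<1$. So for $\lambda\ge\zeta$ the second bound gives $\lambda^2\sigma^2\ge\lambda\ge\zeta$. In both cases $B_0^{2/r}\sigma^2\ge\zeta$. This proves (\ref{goal}) and part (i).

\smallskip
{\it Step 4: the case of equality.} Suppose that equality holds in (\ref{goal}). If $r=1$, then $\omega=0$, so $w_1\to1$ in probability. If $r<1$, Step 3 shows that $B=1$. Then (\ref{bias}) with $k=1$ gives $\E\{(1-w_1)((mU_2)^r-(mU_1)^r)\}\to0$, and again $w_1\to1$. For $r>1$ we saw in Step 1 that $w_1\to1$ whenever the limit of the ratio is finite.

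Let $T$ be fixed and $w_1\to1$ in probability. Write $\mathbf 1_n$ for the vector of $n$ ones. By (\ref{w1}), $T(\mathbf 1_n)\le x_1/(x_nw_1)$. The limit of $x_1/x_n$ is $((Z_1+\dots+Z_n)/Z_1)^\gamma$, which falls in every neighbourhood of $1$ with positive probability. Hence $T(\mathbf 1_n)=1$ for every $n$, and by monotonicity $T$ is the maximum. For any other fixed norm, therefore, no subsequential limit of the ratio equals $1$, and none is finite if $r>1$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem \ref{t3}.} (i) We turn sums into maxima by a well-known consequence of max-stability, used for logarithms of sums in \cite{HJ}. Take the $Z_j$ independent of the data and put $X_j^*=X_jZ_j^{-1/p}$. Conditioning on the data shows that
\begin{equation}\label{trick}
\max_{j\le m}X_j^*\ \stackrel{\d}{=}\ T_{0,m}Z_1^{-1/p}.
\end{equation}
The d.f. of $X_1^*$ is $F^*(x)=\E\exp\{-x^{-p}X_1^p\}$. As $r<1$,
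$$
\P(X_1^p>y)=y^{-a}-(\beta/r)y^{-a(1+r)}(1+o(1)),\quad y\to\infty .
$$
Integrate this against $te^{-ty}\d y$. Using $a(1+r)<1$ and again $r<1$, we get
$$
-\ln\E e^{-tX_1^p}=\Gamma(1-a)t^a-(\beta/r)\Gamma(1-a(1+r))t^{a(1+r)}(1+o(1)),\quad t\downarrow0 .
$$
So $F^*$ satisfies (\ref{hall}) with scale $\Gamma^\gamma(1-a)$, the same $\gamma$ and $r$, and $\kappa\beta$ in place of $\beta$. Its quantile function is at least $\delta t^{1/p}$. Hence, after rescaling, it satisfies (\ref{eta}) with $\kappa\beta$ in place of $\beta$.

By Lemma \ref{lmax} and (\ref{trick}), $B_N\to\kappa$ and $\gamma^2s^2+\zeta/p^2\to\gamma^2\zeta$. Lemma \ref{lmse} now gives the equality in (\ref{lp}). For the inequality, recall that $\ln\Gamma(1-x)=\chi x+\sum_{n\ge2}\zeta(n)x^n/n$ for $|x|<1$, where $\zeta(n)>1$ are values of the Riemann zeta function. Keeping only even $n$, we find
$$
2\ln\kappa=2\sum_{n\ge2}\frac{\zeta(n)a^n}n\{(1+r)^n-(1+r)\}>r\sum_{l\ge1}\frac{a^{2l}}l=-r\ln(1-a^2).
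$$

(ii) Here $G(v)=\min\{v_1,v_2+h\}$. Put $P_1=Z_1$ and $P_2=Z_1+Z_2$. The r.v. $\tau=\ln(P_2/P_1)$ is standard exponential and independent of $P_2$. Since $r<1$, for $j=1,2$ we have, a.s. and in $L^2$,
$$
m^r(v_j+\ln P_j)\to-(\beta/r)P_j^r,\qquad m^r(v_j'+\ln P_j)\to0 .
$$
As $G$ is Lipschitz and $\P(\tau=h)=0$, it follows that
\begin{align*}
B_N\to B&=1+\frac{\E\{(P_2^r-P_1^r)I\{\tau>h\}\}}{\Gamma(1+r)}=1+(1+r)e^{-h}-e^{-(1+r)h},\\
s^2\to\sigma^2&=\Var\ln P_2+\Var(\tau\wedge h)=\zeta-2he^{-h}-e^{-2h}.
\end{align*}
Therefore $\ln(B^{2/r}\sigma^2/\zeta)<2e^{-h}\{(1+r)/r-h/\zeta\}\le0$, and Lemma \ref{lmse} gives $\mathcal R(T)<1$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Corollary \ref{cor}.} The d.f. given by (\ref{V0}) belongs to $\mathcal F$ and satisfies (\ref{delta}) and (\ref{hall}). The inequality in (\ref{below}) is trivial for $x\le V_0(1)<1$. For $x=V_0(t)$ with $t>1$, we have $\P(X_1\ge x)=1-e^{-1/t}<1/t<x^{-1/\gamma}$. So Theorem \ref{t2} gives the lower bound.

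On $\mathcal F$ we have $|\eta(t)|\le(\beta/r)t^{-r}+\ln_+(1/t)$. The representation in the proof of Lemma \ref{lmax} shows that, for the maximum, $|b|\le(1+o(1))\beta\Gamma(r)m^{-r}$ and $s^2\to\zeta$ uniformly on $\mathcal F$. Relation (\ref{mse}) is also uniform on $\mathcal F$. Taking $m=\bar m$ gives the upper bound. \hfill$\Box$

\end{document}
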